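\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\wt}{\operatorname{wt}}
\title{On the Worst-Case and Typical Slope of Time-Invariant Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The slope $\alpha$ of a convolutional code is its minimum normalized cycle weight. Prasad and Rajan showed that $\alpha\geq 1/(\delta+1)$ for every rate $b/c$ code of degree $\delta$. We strengthen this to an estimate of the lower tail of the slope among all time-invariant codes of rate $b/c$ and degree $\delta\geq1$ over $\F$. The least slope is exactly $1/\delta$. For each integer $1\leq t\leq\delta$, the fraction of codes with $\alpha\leq 1/t$ is at most $Kq^{-(c-b)t}$, where $K$ depends only on $q,b,c$, and this is tight up to a factor $O(\log 2t)$. Outside an arbitrarily small fraction of the codes, the slope is therefore bounded below by a constant that does not depend on the degree. For example, more than $99\%$ of the binary rate $1/2$ codes of each degree have slope above $1/20$. We also show that if $q$ is fixed, $c\to\infty$ and $b/c\to R\in(0,1)$, then $\alpha/c$ converges in probability to the Gilbert--Varshamov distance, however the degree varies with $c$.
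\end{abstract}

\section{Introduction}
\label{sec1}
The free distance of a convolutional code governs its performance on a quiet channel. On a noisy channel long error events matter too, and one needs to know how quickly an unmerged path gains weight. This effect was observed for the Gaussian channel in \cite{JPZ} and for convolutional network-error correcting codes in \cite{PrR}. The relevant parameter is the following.

\begin{definition}[\cite{JPZ}]
The \textit{slope} of a convolutional code is
\[
\alpha=\min_o\frac{\wt(o)}{l(o)}.
\]
Here $o$ runs over the simple cycles in the state diagram of a minimal encoder, other than the loop of weight zero at the zero state (the \textit{zero cycle}), $\wt(o)$ is the Hamming weight of the output along $o$, and $l(o)$ is its number of branches.
\end{definition}

Huth and Weber \cite{HuW} bounded the slope of rate $1/c$ codes from below. Prasad and Rajan \cite[Theorem 1]{PrR} proved $\alpha\geq1/(\delta+1)$ for all rate $b/c$ codes of degree $\delta$. Forney's description of zero-weight paths through the dual code \cite{For73} yields $\alpha\geq1/m$, where $m\leq\delta$ is the memory of the dual. Since $m\geq\delta/(c-b)$, both of these general bounds tend to zero as the degree grows. Families whose slope does tend to zero were called asymptotically catastrophic by Hemmati and Costello \cite{HeC}, and Hole \cite{Hol} gave particular families without this defect. Upper bounds on the slope appear in \cite{HeC,HoH,JPZ}.

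Random coding gives much more for \textit{time-varying} codes, whose extended row distances and active distances can grow at the Gilbert--Varshamov (GV) rate \cite{ThJ,HJZZ}. Those arguments use fresh randomness at successive time instants. A time-invariant code of fixed rate is described by only $O(\delta)$ field elements, while its cycles can have length exponential in $\delta$. There are random coding bounds on the free distance of time-invariant codes (see, e.g., \cite{Bal}), but we know of no earlier estimate of the distribution of their slope that is uniform in the degree.

In this paper we give such estimates. Let $1\leq b<c$, $r=c-b$ and $\delta\geq1$. Let $\pi_\delta(w)$ be the fraction of the time-invariant rate $b/c$ codes of degree $\delta$ over $\F$ that have $\alpha\leq w$. The theorem of \cite{PrR} says that $\pi_\delta(w)=0$ for $w<1/(\delta+1)$. Our results are arranged as follows.
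\begin{itemize}
\item We fix notation and count the codes of degree $\delta$ (Section \ref{sec2}). We then show that their least slope is $1/\delta$, and for $\delta\geq2$ we find all the codes that attain it. The inequality $\alpha\geq1/\delta$ itself is essentially contained in \cite{For73}. (Section \ref{sec3})

\item Our main result is that, for integers $1\leq t\leq\delta$,
\[
\frac{q^{-rt}}{360(1+\log_qt)}\leq\pi_\delta(1/t)\leq Kq^{-rt},
\]
where $K$ depends only on $q,b,c$. Thus, at the cost of excluding a fraction $\varepsilon$ of the codes, the bounds of order $1/\delta$ can be replaced by a bound of order $1/\log(2/\varepsilon)$, valid for every degree. (Section \ref{sec4})

\item With $h_q$ the $q$-ary entropy function, we prove $\pi_\delta(w)\leq31q^{\,ch_q(w/c)-r+1}$ for $0\leq w\leq c(1-1/q)$, together with a converse for integers $w\geq1$ in this range. For fixed $q$ and large $c$, these bounds identify the typical slope with the GV distance, uniformly in $\delta$ (Section \ref{sec5}). Some open questions end the paper (Section \ref{sec6}).
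\end{itemize}

\section{Convolutional codes of a given degree}
\label{sec2}
\subsection{Paths and code sequences}
The standard facts that we use are stated in Appendix \ref{app1}. Throughout, $1\leq b<c$, $r=c-b$ and $\delta\geq1$, and $\Omega_\delta$ is the set of rate $b/c$ codes of degree $\delta$ over $\F$. Each code is counted once, whatever its number of encoders.

For ${\cal C}\in\Omega_\delta$, let $G(z)$ and $H(z)$ be minimal basic generator and parity-check matrices. The row degrees $\mu_1\geq\dots\geq\mu_r$ of $H$ are the \textit{dual indices}, and their sum is $\delta$. We put $m=\mu_1$, so that $1\leq m\leq\delta$.

A branch of the state diagram is a triple $(\sigma,v,\sigma')\in\F^\delta\times\F^c\times\F^\delta$. A \textit{path} is a sequence of branches $(\sigma_n,v_n,\sigma_{n+1})$, $n\in\mathbb{Z}$, and its output $v=(v_n)$ is a \textit{code sequence}. The $v_n$ are called \textit{blocks}. We write $v_{[i,j)}=(v_i,\dots,v_{j-1})$, and $v_{<n}$ for the sequence obtained from $v$ by setting all blocks at times $\geq n$ to zero. The number of words of weight at most $d$ in $\F^n$ is denoted by $V(n,d)$.

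The next lemma is standard. A proof is included in Appendix \ref{app1}.
\begin{lemma}
\label{paths}
(a) Each code sequence is the output of exactly one path.

(b) A sequence $v$ is a code sequence if and only if, for every row $h=\sum_lh_lz^l$ of $H$ and every time $n$, the check $\sum_lv_{n-l}h_l^T$ vanishes.

(c) The path of a code sequence $v$ has $\sigma_n=0$ if and only if $v_{<n}$ is a code sequence.
\end{lemma}

We shall examine a minimizing cycle from a suitable starting point. The rotation below is that of the classical cycle lemma \cite{DvM}, and the bound on zero runs goes back to \cite{For73}.
\begin{lemma}
\label{rotation}
Every ${\cal C}\in\Omega_\delta$ has a periodic path of average weight $\alpha$ which never uses the zero cycle, has no $m$ consecutive zero blocks, and satisfies
\begin{equation}
\label{prefix}
\wt(v_{[0,n)})\leq\alpha n\qquad\text{for all }n\geq0.
\end{equation}
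\end{lemma}
\begin{IEEEproof}
Repeat a minimizing cycle in both directions. As the cycle is simple, the path does not use the zero cycle. The function $\wt(v_{[0,n)})-\alpha n$ is periodic in $n$, and moving the time origin to a point where it is largest gives (\ref{prefix}).

Suppose that $v_{[n,n+m)}=0$. A check involves at most $m+1$ consecutive blocks, so none involves both a time before $n$ and a time from $n+m$ onwards. Hence $v_{<n}=v_{<n+1}$ is a code sequence. By Lemma \ref{paths}(c), the branch at time $n$ is $(0,0,0)$, a contradiction.
\end{IEEEproof}

\subsection{The number of codes}
The enumeration of minimal encoders and of codes is an old subject \cite{Shu,LuM}. We need only bounds, but the two descriptions that give them will be used again.

For a nonzero polynomial $f\in\F[s]$, let $\varphi(f)=q^{\deg f}\prod_{P|f}(1-q^{-\deg P})$ be the number of units modulo $f$. The product is over the monic irreducible divisors. Clearly $\varphi(fg)\geq\varphi(f)\varphi(g)$. Also \cite[Ch.~2]{Ros},
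\begin{equation}
\label{totient}
\sum_{g\text{ monic},\ \deg g=n}\varphi(g)\geq(1-q^{-1})q^{2n}\qquad(n\geq0),
\end{equation}
with equality for $n\geq1$.

\begin{lemma}
\label{family}
Put $s=z^{-1}$. In $\F[s]$, choose a monic $g$ of degree $\delta$, polynomials $p_1,\dots,p_r$ of degree at most $\delta$ with $\gcd(p_1,g)=1$, and polynomials $f_2,\dots,f_b$ of degree less than $\delta$. Choose also $a_{ij}\in\F$ for $2\leq i\leq b$ and $1\leq j\leq r$. Define a $b\times r$ matrix $W$ by
\[
W_{1j}=\frac{p_j}{g},\qquad W_{ij}=a_{ij}+\frac{f_ip_j\bmod g}{g}\quad(i\geq2).
\]
Then $[I_b~~W]$ generates a code in $\Omega_\delta$, and different choices give different codes.
\end{lemma}
\begin{IEEEproof}
Let $f_1=1$. Let $\psi(f)$ be the coefficient of $s^{-1}$ in the expansion of $f/g$ in decreasing powers of $s$. This is a linear function on $\F[s]/(g)$, and each $W_{ij}$ is a constant plus $\sum_{n\geq0}\psi(s^nf_ip_j)z^{n+1}$. Hence $[I_b~~W]$ is realized by an encoder with state $\sigma\in\F[s]/(g)$ and update $\sigma\mapsto s\sigma+\sum_iu^{(i)}f_i$, whose $j$th parity output is $\psi(\sigma p_j)$ plus a linear function of the input $u$. So the code has degree at most $\delta$.

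Ratios of $b\times b$ minors do not depend on the generator matrix. Thus $\pm W_{11}$ is a ratio of two such minors of $G(z)$, and their degrees are at most the degree of the code. The rational function $W_{11}$ has degree $\delta$ in $s$, and hence in $z$. So the code has degree at least $\delta$.

Finally, the code determines $W$. The entry $W_{11}$ determines $g$ and $p_1$, and the first row then gives all $p_j$. Since $p_1$ is invertible modulo $g$, the first column gives the $f_i$, and the $a_{ij}$ follow.
\end{IEEEproof}

The second description is the first-order representation of a code, as used in \cite{RoY}. Since $G(0)$ has rank $b$, the branches of $\cal C$ form a subspace $\cal B$ of dimension $\delta+b$ in $\F^{2\delta+c}$. The subspaces
\[
{\cal B}_T=\{(\sigma T,v,\sigma'T):(\sigma,v,\sigma')\in{\cal B}\},\qquad T\in GL_\delta(\F),
\]
will be called the \textit{branch spaces} of $\cal C$.

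\begin{lemma}
\label{count}
We have
\begin{equation}
\label{size}
(1-q^{-1})q^{c\delta+br}\leq|\Omega_\delta|\leq12q^{c\delta+br}.
\end{equation}
If a property holds for a fraction $p$ of the $(\delta+b)$-dimensional subspaces of $\F^{2\delta+c}$, then the fraction of codes in $\Omega_\delta$ all of whose branch spaces have this property is at most $24p$.
\end{lemma}
\begin{IEEEproof}
By (\ref{totient}), there are $(1-q^{-1})q^{2\delta+1}$ pairs $(g,p_1)$ in Lemma \ref{family}. The remaining data can be chosen in $q^{(r-1)(\delta+1)+(b-1)(\delta+r)}$ ways. The product is the lower bound in (\ref{size}).

A branch space determines the code sequences, and hence the code. Suppose that ${\cal B}_T={\cal B}_{T'}$. Multiplying all states of a path by $TT'^{-1}$ then gives a path with the same output. Every state lies on a path, so Lemma \ref{paths}(a) gives $T=T'$. Each code therefore has $|GL_\delta(\F)|$ branch spaces, and shares none with another code.

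Let $\gamma=\prod_{i\geq1}(1-2^{-i})=0.2887\ldots$, so that $\gamma^{-2}<12$. We have $|GL_\delta(\F)|\geq\gamma q^{\delta^2}$, and the number of subspaces is at most $\gamma^{-1}q^{(\delta+b)(\delta+r)}$. So at most $12p\,q^{c\delta+br}$ codes have the property in all their branch spaces. Taking $p=1$ completes (\ref{size}), and dividing by the lower bound in (\ref{size}) gives the last claim.
\end{IEEEproof}

\section{The least slope of rate $b/c$ convolutional codes}
\label{sec3}
We start with a simple cause of small slope.
\begin{lemma}
\label{binomial}
If a nonzero column of $H(z)$ is divisible by $1-az^t$, where $t\geq1$ and $a\in\F\setminus\{0\}$, then $\alpha\leq1/t$.
\end{lemma}
\begin{IEEEproof}
Let $v$ have the symbol $a^n$ in the corresponding coordinate at time $nt$, for all $n\in\mathbb{Z}$, and zeros elsewhere. By Lemma \ref{paths}(b) it is a periodic code sequence, and by Lemma \ref{paths}(a) its path is periodic. Each truncation $v_{<n}$ has a last nonzero symbol, so it is not annihilated by a nonzero entry of the column. By Lemma \ref{paths}(c), the path avoids the zero state. One period has average weight $1/t$ and splits into simple cycles, one of which has average weight at most $1/t$.
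\end{IEEEproof}

\begin{theorem}
\label{worst}
Every code in $\Omega_\delta$ has $\alpha\geq1/m\geq1/\delta$, and the value $1/\delta$ is attained for all $q$, $b<c$ and $\delta\geq1$. For $\delta\geq2$, we have $\alpha=1/\delta$ if and only if the dual indices are $(\delta,0,\dots,0)$ and $H(z)$ has a column $(a+a'z^\delta,0,\dots,0)^T$ with $aa'\neq0$.
\end{theorem}
\begin{IEEEproof}
Let $v$ be as in Lemma \ref{rotation}. Then $1\leq\wt(v_{[0,m)})\leq\alpha m$, which proves the inequalities. Let $H$ have the first row $(1-z^\delta,1,0,\dots,0)$, and let its other rows be the unit vectors in positions $3,\dots,r+1$. This matrix is minimal basic, and Lemma \ref{binomial} gives $\alpha=1/\delta$. The same lemma shows that the stated condition is sufficient for equality.

Conversely, let $\alpha=1/\delta$ with $\delta\geq2$. Then $m=\delta$, and the nonzero blocks of $v$ have weight one and are exactly $\delta$ apart. Shift $v$ so that $v_0\neq0$, and let $i$ be the position of its nonzero symbol. The constant rows of $H$ vanish in position $i$. Applying the checks of the first row at times $1,\dots,\delta-1$, we see that its $i$th entry has the form $a+a'z^\delta$. If $a=0$, then $v_{<-1}=v_{<0}$ satisfies every check. If $a'=0$, then $v_{<1}=v_{<2}$ does. In both cases Lemma \ref{paths}(c) shows that the path uses the zero cycle, which it does not.
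\end{IEEEproof}

\section{A lower bound on the slope that is independent of the degree}
\label{sec4}
By Theorem \ref{worst}, any bound above $1/\delta$ must have exceptions. We now count them. The idea is that a light cycle, however long, forces many linear conditions on $H(z)$, and that a short sparse word suffices to specify these conditions.

\subsection{A short witness for a small slope}
Let $x=(x_0,\dots,x_{N-1})$ be a word of $N$ blocks. For $0\leq j\leq N$, let $U_j(x)$ be the space of all $h\in\F[z]^c$ of degree less than $j$ such that
\[
\sum_{l=0}^{j-1}x_{n-l}h_l^T=0\qquad\text{for }j-1\leq n\leq N-1.
\]
In particular $U_0(x)=\{0\}$. Put $\varrho_j(x)=cj-\dim U_j(x)$. The following rank property of block Hankel matrices will let us treat rows of unequal degrees.

\begin{lemma}
\label{concave}
If $0\leq j\leq j'\leq N$, then $\varrho_j(x)\geq\min\{j,\varrho_{j'}(x)\}$.
\end{lemma}
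\begin{IEEEproof}
Let $1\leq i<N$. From the definition, $U_i+zU_i\subseteq U_{i+1}$. If $h$ and $zh$ both lie in $U_i$, then $h$ has degree less than $i-1$ and its checks vanish for $i-2\leq n\leq N-1$. Thus $U_i\cap zU_i\subseteq zU_{i-1}$, and
\[
\dim U_{i+1}\geq2\dim U_i-\dim U_{i-1}.
\]
So the integers $\varrho_i-\varrho_{i-1}$ are nonincreasing in $i$. If they are positive for all $i\leq j$, then $\varrho_j\geq j$. Otherwise they are nonpositive for all $i>j$, and $\varrho_j\geq\varrho_{j'}$.
\end{IEEEproof}

Fix an integer $t\geq1$ and put $Q=c(q-1)$. For $t\leq k\leq m$, let $X_{k,m}$ be the set of words $x$ of $k+m$ blocks with the following properties.
\begin{enumerate}
\item[(i)] $\wt(x_{[0,n)})\leq n/t$ for all $n\leq2k$, and $x_{[0,k)}\neq0$.
\item[(ii)] If $k<m$, there are $a_0,\dots,a_{k-1}\in\F$ with $x_{n+k}=\sum_{i<k}a_ix_{n+i}$ for $0\leq n<m$.
\item[(iii)] $\varrho_{m+1}(x)=k$.
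\end{enumerate}

\begin{lemma}
\label{witness}
If ${\cal C}\in\Omega_\delta$ has $\alpha\leq1/t$, then there are an integer $k$ with $t\leq k\leq m$ and a code sequence $v$ with $v_{[0,k+m)}\in X_{k,m}$.
\end{lemma}
\begin{IEEEproof}
Take $v$ from Lemma \ref{rotation}. The vectors $\xi_n=v_{[n,n+m)}\in\F^{cm}$ are nonzero. Let $k\geq1$ be the largest integer not exceeding $m$ for which $\xi_0,\dots,\xi_{k-1}$ are linearly independent, and put $x=v_{[0,k+m)}$.

If $k<m$, then $\xi_k$ is a combination of $\xi_0,\dots,\xi_{k-1}$, which is (ii). The space $U_{m+1}(x)$ is defined by $k$ equations. Their coefficient vectors $v_{[n,n+m+1)}$, $0\leq n<k$, extend the independent vectors $\xi_n$, and this gives (iii).

The weight bounds in (i) follow from (\ref{prefix}). If $x_{[0,k)}$ were zero, then $\xi_0$ would be zero, directly when $k=m$ and by (ii) when $k<m$. So (i) holds. Finally, $1\leq\wt(x_{[0,k)})\leq k/t$ gives $k\geq t$.
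\end{IEEEproof}

The number of these witnesses has a bound that does not involve $m$.
\begin{lemma}
\label{few}
If $k=t+j\leq m$ with $j\geq0$, then
\[
|X_{k,m}|\leq N_k:=Q(j+1)\,V\bigl(c(2j+1),\,1+2j/t\bigr).
\]
\end{lemma}
\begin{IEEEproof}
A word of $X_{k,m}$ is determined by its first $2k$ blocks. This is trivial for $k=m$. For $k<m$ it is the usual uniqueness property of shift-register sequences \cite{Mas}. Indeed, let $x$ and $x'$ satisfy (ii) with coefficients $a_i$ and $a'_l$, and let them agree before a time $n\geq2k$. Then
\[
x_n=\sum_ia_ix'_{n-k+i}=\sum_{i,l}a_ia'_lx_{n-2k+i+l}=\sum_la'_lx_{n-k+l}=x'_n.
\]

Now number the first $2k$ blocks from $1$ to $2k$. By (i), the first nonzero symbol lies in one of the blocks $t,\dots,k$. Its position and value can thus be chosen in at most $Q(j+1)$ ways. Again by (i), there are at most $2k/t-1=1+2j/t$ further nonzero symbols in these $2k$ blocks, and all of them lie in the $2j+1$ blocks numbered $2t,\dots,2k$.
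\end{IEEEproof}

\subsection{The fraction of codes with a small slope}
Put $K_0=q^{r(r-1)/2}(1-q^{-1})^{-2r}$.
\begin{proposition}
\label{upper}
Let $t\geq1$ be an integer and let $0<y\leq1$. Put $\eta=(1+(q-1)y)^c$ and $\theta=q^{-r}y^{-2/t}\eta^2$. If $\theta<1$, then for every $\delta\geq1$,
\[
\pi_\delta(1/t)\leq\frac{K_0Q\eta}{y(1-\theta)^2}\,q^{-rt}.
\]
\end{proposition}
\begin{IEEEproof}
Fix dual indices $\mu=(\mu_1,\dots,\mu_r)$. Let $B_\mu$ be the number of codes with these indices and with $\alpha\leq1/t$. For each such code consider the matrices $TH$, where $T$ is an upper triangular polynomial matrix with nonzero constants on the diagonal and $\deg T_{ij}\leq\mu_i-\mu_j$ for $i<j$. There are
\[
(q-1)^r\,q^{r(r-1)/2}\,q^{\sum_{i<j}(\mu_i-\mu_j)}
\]
such matrices, and each of them determines the code.

Let $x\in X_{k,m}$ be a witness for the code, as in Lemma \ref{witness}. Row $i$ of $TH$ has degree at most $\mu_i$ and annihilates all code sequences, so it lies in $U_{\mu_i+1}(x)$. By (iii) and Lemma \ref{concave}, $\varrho_{\mu_i+1}(x)\geq\min\{k,\mu_i\}$. A given $x$ therefore accounts for at most $q^{c(\delta+r)-\sum_i\min\{k,\mu_i\}}$ matrices. Using Lemma \ref{few} and the lower bound in (\ref{size}), we obtain
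\begin{equation}
\label{onetype}
\frac{B_\mu}{|\Omega_\delta|}\leq\frac{q^{r(r-1)/2}}{(1-q^{-1})^{r+1}}\sum_{k=t}^{\mu_1}N_k\,q^{-E(\mu,k)},
\end{equation}
where
\[
E(\mu,k)=\sum_{i<j}(\mu_i-\mu_j)+\sum_i\min\{k,\mu_i\}.
\]

We claim that for each $k$,
\begin{equation}
\label{alltypes}
\sum_{\mu:\ \mu_1\geq k}q^{-E(\mu,k)}\leq(1-q^{-1})^{-(r-1)}q^{-rk}.
\end{equation}
For $r=1$ there is at most one term, and it has $E=k$. Let $r\geq2$. Define the nonnegative integers $d_1=\mu_1-\max\{k,\mu_2\}$ and $d_i=\mu_i-\mu_{i+1}$ for $2\leq i<r$. We have $\min\{k,\mu_1\}=k$, and for $i\geq2$,
\[
(\mu_1-\mu_i)+\min\{k,\mu_i\}=k+\mu_1-\max\{k,\mu_i\}\geq k.
\]
For $i=2$ this expression equals $k+d_1$. Hence $E(\mu,k)\geq rk+d_1+\dots+d_{r-1}$. For fixed $k,d_1,\dots,d_{r-1}$, all the $\mu_i$ are functions of $\mu_2$, and their sum is strictly increasing in $\mu_2$. As this sum is $\delta$, the $d_i$ determine $\mu$. Summing over the $d_i$ proves (\ref{alltypes}).

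Together, (\ref{onetype}) and (\ref{alltypes}) give $\pi_\delta(1/t)\leq K_0\sum_{k\geq t}N_kq^{-rk}$. The inequality $V(n,d)\leq y^{-d}(1+(q-1)y)^n$ gives
\[
N_{t+j}\,q^{-r(t+j)}\leq\frac{Q\eta}{y}\,q^{-rt}(j+1)\theta^j.
\]
Summing over $j\geq0$ finishes the proof.
\end{IEEEproof}

The codes of Lemma \ref{binomial} are already numerous enough to show that the exponent $rt$ is correct.
\begin{proposition}
\label{lower}
For integers $1\leq t\leq\delta$,
\[
\pi_\delta(1/t)\geq\frac{q^{-rt}}{360(1+\log_qt)}.
\]
\end{proposition}
\begin{IEEEproof}
In Lemma \ref{family}, let every $p_j$ be divisible by $s^t-1$, and let $\deg p_1=\delta$. Write $f^*(z)=z^\delta f(1/z)$. A row $(h^{(1)},\dots,h^{(c)})$ of $H$ is orthogonal to the first row of $[I_b~~W]$, so
\[
g^*h^{(1)}=-\sum_{j=1}^rp_j^*h^{(b+j)}.
\]
The polynomial $1-z^t$ divides each $p_j^*$ and is coprime to $g^*$. Hence it divides the first column of $H$. This column is nonzero, since otherwise the first unit vector would lie in the code and $W_{11}$ would vanish. By Lemma \ref{binomial}, $\alpha\leq1/t$.

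To count these codes, write $p_1=a(s^t-1)p$, with $a\in\F\setminus\{0\}$ and $p$ monic of degree $\delta-t$. The number of admissible $g$ is $\varphi(p_1)\geq\varphi(s^t-1)\varphi(p)$. The other data can be chosen in $q^{(r-1)(\delta-t+1)+(b-1)(\delta+r)}$ ways. By (\ref{totient}), we obtain at least
\[
(1-q^{-1})^2\,\frac{\varphi(s^t-1)}{q^t}\,q^{c\delta+br-rt}
\]
codes. By (\ref{size}), $\pi_\delta(1/t)\geq\frac1{48}\,q^{-t}\varphi(s^t-1)\,q^{-rt}$.

It remains to apply the usual Mertens-type estimate. Let $n=1+\lfloor\log_qt\rfloor$, so that $q^n-1\geq t$. The polynomial $s^t-1$ has at most $(q^d-1)/d$ monic irreducible divisors of degree $d$, and at most $t$ in all. Hence
\[
-\ln\frac{\varphi(s^t-1)}{q^t}\leq\sum_{P|s^t-1}\frac1{q^{\deg P}-1}\leq\sum_{d=1}^n\frac1d+\frac t{q^n-1}\leq2+\ln n.
\]
Since $48e^2<360$, the proposition follows.
\end{IEEEproof}

We can now prove the main result.
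\begin{theorem}
\label{main}
For every $q$ and $1\leq b<c$ there is a constant $K$ such that, for all integers $1\leq t\leq\delta$,
\[
\frac{q^{-(c-b)t}}{360(1+\log_qt)}\leq\pi_\delta(1/t)\leq Kq^{-(c-b)t}.
\]
For $t>\delta\geq1$ we have $\pi_\delta(1/t)=0$. In the range $t\geq8\ln(8Q)$, the upper bound holds with $K=300K_0Q^2$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Proposition \ref{lower}, and the case $t>\delta$ follows from Theorem \ref{worst}. For $t\geq8\ln(8Q)$, take $y=1/(8Q)$ in Proposition \ref{upper}. Then $\eta\leq e^{1/8}$ and $y^{-2/t}\leq e^{1/4}$, so $\theta\leq e^{1/2}/2<1$. The stated constant follows from $8e^{1/8}(1-e^{1/2}/2)^{-2}<300$. The finitely many smaller values of $t$ are covered by increasing $K$, because $\pi_\delta\leq1$.
\end{IEEEproof}

The case $t=\delta+1$ contains the theorem of \cite{PrR}. Theorem \ref{main} also determines which bounds hold for almost all codes. For fixed $q,b,c$ and positive numbers $w_\delta$, the fraction of codes in $\Omega_\delta$ with $\alpha>w_\delta$ tends to one as $\delta\to\infty$ if and only if $w_\delta\to0$.

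\begin{example}
Let $q=2$, $b=1$ and $c=2$, so that $K_0=4$ and $Q=2$. With $t=20$ and $y=1/16$ we have $\eta<1.13$ and $\theta<0.85$. Proposition \ref{upper} gives $\pi_\delta(1/20)<0.007$. So for every $\delta\geq1$, more than $99\%$ of the binary rate $1/2$ codes of degree $\delta$ have $\alpha>1/20$.
\end{example}

In the network setting of \cite{PrR}, the source uses an input code $\cal C$. A sink with invertible transfer matrix $M$ then sees the output code ${\cal C}M$, generated by $G(z)M$. All these codes can be given a good slope at once.
\begin{corollary}
Let $M_1,\dots,M_L\in GL_c(\F)$, and let $t\geq1$ be an integer with $q^{rt}>K(L+1)$. For every $\delta\geq1$ there is a ${\cal C}\in\Omega_\delta$ such that ${\cal C},{\cal C}M_1,\dots,{\cal C}M_L$ all have slope greater than $1/t$.
\end{corollary}
\begin{IEEEproof}
Each map ${\cal C}\mapsto{\cal C}M_i$ permutes $\Omega_\delta$. The unsuitable codes thus form a fraction at most $(L+1)\pi_\delta(1/t)<1$.
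\end{IEEEproof}

\section{A Gilbert--Varshamov type bound on the slope}
\label{sec5}
Theorem \ref{main} concerns thresholds up to one. When $b$ and $r$ are large, the typical slope is far greater. To see this we look for the first linear dependence among the states of a light cycle.

Fix $w\geq0$. A \textit{light chain} of length $k\geq1$ is a list of triples $(\sigma_n,v_n,\sigma_{n+1})\in\F^{2\delta+c}$, $0\leq n<k$, with $\wt(v_{[0,k)})\leq wk$ and of one of two types.
\begin{enumerate}
\item[(A)] The states $\sigma_0,\dots,\sigma_{k-1}$ are linearly independent, and $\sigma_k$ lies in their span.
\item[(B)] The first triple is nonzero and has $\sigma_0=0$, the states $\sigma_1,\dots,\sigma_{k-1}$ are linearly independent, and $\sigma_k$ lies in their span.
\end{enumerate}

\begin{lemma}
\label{chain}
The triples of a light chain are linearly independent. If ${\cal C}\in\Omega_\delta$ has $\alpha\leq w$, then each of its branch spaces contains a light chain.
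\end{lemma}
\begin{IEEEproof}
In type (A), the first components of the triples are independent. In type (B) this holds for all triples but the first, which is nonzero and has first component zero. This proves the first claim.

For the second, take the path of Lemma \ref{rotation}. Let $k\geq1$ be least such that $\sigma_k$ is in the span of $\sigma_0,\dots,\sigma_{k-1}$. By (\ref{prefix}), and because the zero cycle is not used, the first $k$ branches form a light chain. It has type (A) if $\sigma_0\neq0$ and type (B) otherwise. A change of state coordinates preserves light chains.
\end{IEEEproof}

\begin{theorem}
\label{gv}
Let $1\leq b<c$, $\delta\geq1$ and $0\leq w\leq c(1-1/q)$, and put $\Lambda=q^{\,ch_q(w/c)-(c-b)}$. Then
\[
\pi_\delta(w)\leq31q\Lambda.
\]
If $w$ is moreover a positive integer, then
\[
\pi_\delta(w)\geq\frac{\Lambda}{\Lambda+q(c+1)}.
\]
\end{theorem}
\begin{IEEEproof}
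For the upper bound we may assume that $\beta:=q\Lambda<1$. The outputs of a light chain of length $k$ can be chosen in at most $V(ck,wk)\leq q^{ckh_q(w/c)}$ ways. Its states can be chosen in at most $q^{(\delta+1)k}$ ways in type (A), and in at most $q^{(\delta+1)(k-1)}$ ways in type (B). A uniformly random $(\delta+b)$-dimensional subspace of $\F^{2\delta+c}$ contains $k$ given independent vectors with probability at most $q^{-(\delta+r)k}$. It therefore contains a light chain with probability at most
\[
(1+q^{-\delta-1})\sum_{k\geq1}\beta^k\leq\frac54\cdot\frac{\beta}{1-\beta}.
\]
Lemmas \ref{count} and \ref{chain} give $(1-\beta)\pi_\delta(w)\leq30\beta$. Since $\pi_\delta(w)\leq1$, we get $\pi_\delta(w)\leq31\beta$.

For the lower bound, let $C_1$ be the row space of $G(1)$. It depends only on $\cal C$, and it has dimension $b$ because $G$ is basic. A constant input $u$ produces a loop with output $uG(1)$, so $\alpha$ is at most the minimum distance of $C_1$. The group $GL_c(\F)$ permutes $\Omega_\delta$ and is transitive on the $b$-dimensional subspaces of $\F^c$. Hence $C_1$ is uniformly distributed when $\cal C$ is.

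We finish with the standard second moment argument for random linear block codes. Let $Z$ count the one-dimensional subspaces of $C_1$ spanned by a word of weight $w$. Since $\binom cw(q-1)^w\geq q^{ch_q(w/c)}/(c+1)$, its mean satisfies
\[
\lambda=\binom cw(q-1)^{w-1}\,\frac{q^b-1}{q^c-1}\geq\frac{\Lambda}{q(c+1)}.
\]
The events that two distinct lines lie in $C_1$ are negatively correlated, because $(q^b-q)/(q^c-q)\leq(q^b-1)/(q^c-1)$. So the mean of $Z^2$ is at most $\lambda+\lambda^2$. The Cauchy--Schwarz inequality gives $\pi_\delta(w)\geq\Pr(Z>0)\geq\lambda/(1+\lambda)$, as required.
\end{IEEEproof}

In particular, suppose that $0\leq w\leq c(1-1/q)$ and $ch_q(w/c)\leq c-b-6$. Then there are time-invariant codes of every degree $\delta\geq1$ with $\alpha>w$. This is the asymptotic GV condition with a loss of six parity symbols per branch. For large $c$ the loss is negligible.

\begin{corollary}
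Fix $q$, $0<R<1$ and $0<\rho<1-1/q$. Let $c\to\infty$ with $b/c\to R$, and let $\delta\geq1$ depend on $c$ in any way. If $h_q(\rho)<1-R$, then
\[
\pi_\delta(\rho c)=q^{-c(1-R-h_q(\rho)+o(1))}.
\]
If $h_q(\rho)>1-R$, then $\pi_\delta(\rho c)\to1$. Hence, for a uniformly random code in $\Omega_\delta$, the ratio $\alpha/c$ converges in probability to $h_q^{-1}(1-R)$.
\end{corollary}
\begin{IEEEproof}
Use the upper bound of Theorem \ref{gv} with $w=\rho c$ and the lower bound with $w=\lfloor\rho c\rfloor$. Neither bound involves $\delta$.
\end{IEEEproof}

\begin{example}
Let $q=2$, $b=50$, $c=100$ and $w=7$. As $h_2(0.07)<0.366$, Theorem \ref{gv} gives $\pi_\delta(7)<0.006$. More than $99\%$ of these codes thus have $\alpha>7$, for each $\delta\geq1$. The GV value $ch_2^{-1}(1/2)$ is about $11$.
\end{example}

\section{Discussion}
\label{sec6}
The best bound on the slope that depends only on $q,b,c,\delta$ and holds for every code is $1/\delta$, but very few codes come near it when $\delta$ is large. The fraction of codes with slope at most $1/t$ decays with the exact exponent $c-b$ over the whole range $t\leq\delta$. For a fixed field and rate and large $c$, the typical slope is asymptotic to the GV distance at every degree. We leave the following questions open.
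\begin{itemize}
\item For fixed $b$ and $c$, do time-invariant codes of growing degree always reach the slope $ch_q^{-1}(1-b/c)$? Our existence bound falls short of this by six parity symbols per branch.
\item What is the exact order of $\pi_\delta(1/t)$? The two sides of Theorem \ref{main} differ by a factor of order $\log t$.
\item The good codes above are obtained by counting. Can their slope be certified in time polynomial in $\delta$?
\end{itemize}

\appendices
\section{Standard facts on convolutional codes}
\label{app1}
We identify a time-invariant rate $b/c$ code with the row space over $\F(z)$ of any of its generator matrices. A polynomial matrix is \textit{minimal basic} if it has a polynomial right inverse and the leading coefficient vectors of its rows are linearly independent. We use the following facts \cite{For70,For75,FoT,JoZ}.
\begin{itemize}
\item Every code has a minimal basic generator matrix $G(z)$. Its row degrees $\nu_1,\dots,\nu_b$ depend, up to order, only on the code. Their sum is the \textit{degree} $\delta$.
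\item The dual code has the same degree. A minimal basic generator matrix of the dual is a minimal basic parity-check matrix $H(z)$.
\item Every encoder of the code has at least $\delta$ memory elements. The minimal encoders have exactly $\delta$, and their output-labelled state diagrams agree up to renaming the states.
\end{itemize}
We may thus work with the controller form of $G(z)$. Its state at time $n$ consists of the input symbols $u^{(i)}_{n-l}$ with $1\leq i\leq b$ and $1\leq l\leq\nu_i$. Paths correspond bijectively to input sequences $u$ indexed by $\mathbb{Z}$, and the output is $v=uG$.

\begin{IEEEproof}[Proof of Lemma \ref{paths}]
Let $P$ be a polynomial right inverse of $G$. Then $v=uG$ implies $u=vP$, which proves (a).

Code sequences satisfy $vH^T=0$. Conversely, $G(I-PG)=0$ gives $I-PG=H^TY$ for some rational matrix $Y$. This matrix is polynomial, because $H^T$ has a polynomial left inverse. So $vH^T=0$ implies $v=(vP)G$, which proves (b).

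For (c), if $\sigma_n=0$, then continuing the path with the zero cycle gives the output $v_{<n}$. Conversely, let $v_{<n}$ be a code sequence, with input $u'=v_{<n}P$. This input agrees with $vP$ before time $n$, so the two paths have the same state at time $n$. Also, $u'$ vanishes at all large times. If $u'=0$ we are done. Otherwise, let $n'$ be the largest value of $l+\nu_i$ with $u'^{(i)}_l\neq0$. The output at time $n'$ is a nontrivial combination of the leading coefficient vectors of $G$, so it is nonzero and $n'<n$. Thus $u'^{(i)}_l=0$ for all $l\geq n-\nu_i$, and $\sigma_n=0$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{JPZ}
R. Jordan, V. Pavlushkov and V. V. Zyablov, ``Maximum slope convolutional codes'', IEEE Trans. Inform. Theory, vol. 50, no. 10, 2004.

\bibitem{PrR}
K. Prasad and B. Sundar Rajan, ``On network-error correcting convolutional codes under the BSC edge error model'', arXiv:1001.1026, Jan. 2010.

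\bibitem{HuW}
G. K. Huth and C. L. Weber, ``Minimum weight convolutional codewords of finite length'', IEEE Trans. Inform. Theory, vol. 22, 1976, pp. 243--246.

\bibitem{For73}
G. D. Forney, Jr., ``Structural analysis of convolutional codes via dual codes'', IEEE Trans. Inform. Theory, vol. 19, 1973, pp. 512--518.

\bibitem{HeC}
F. Hemmati and D. J. Costello, Jr., ``Asymptotically catastrophic convolutional codes'', IEEE Trans. Inform. Theory, vol. 26, 1980, pp. 298--304.

\bibitem{Hol}
K. J. Hole, ``On classes of convolutional codes that are not asymptotically catastrophic'', IEEE Trans. Inform. Theory, vol. 46, 2000.

\bibitem{HoH}
M. F. Hole and K. J. Hole, ``Tight bounds on the minimum average weight per branch for rate $(N-1)/N$ convolutional codes'', IEEE Trans. Inform. Theory, vol. 43, 1997.

\bibitem{ThJ}
C. Thommesen and J. Justesen, ``Bounds on distances and error exponents of unit memory codes'', IEEE Trans. Inform. Theory, vol. 29, 1983, pp. 637--649.

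\bibitem{HJZZ}
S. H\"ost, R. Johannesson, K. Sh. Zigangirov and V. V. Zyablov, ``Active distances for convolutional codes'', IEEE Trans. Inform. Theory, vol. 45, 1999, pp. 658--669.

\bibitem{Bal}
V. B. Balakirsky, ``An asymptotic lower bound on the free distance of constant linear convolutional codes of rate $1/n_0$'' (in Russian), Problemy Peredachi Informatsii, vol. 26, no. 3, 1990.

\bibitem{DvM}
A. Dvoretzky and Th. Motzkin, ``A problem of arrangements'', Duke Math. J., vol. 14, 1947, pp. 305--313.

\bibitem{Shu}
T. J. Shusta, ``Enumeration of minimal convolutional encoders'', IEEE Trans. Inform. Theory, vol. 23, 1977, pp. 127--132.

\bibitem{LuM}
K. E. Lumbard and R. J. McEliece, ``Counting minimal generator matrices'', Proc. IEEE Int. Symp. Inform. Theory, 1994.

\bibitem{Ros}
M. Rosen, \textit{Number Theory in Function Fields}, Springer, 2002.

\bibitem{RoY}
J. Rosenthal and E. V. York, ``BCH convolutional codes'', IEEE Trans. Inform. Theory, vol. 45, 1999, pp. 1833--1844.

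\bibitem{Mas}
J. L. Massey, ``Shift-register synthesis and BCH decoding'', IEEE Trans. Inform. Theory, vol. 15, 1969, pp. 122--127.

\bibitem{For70}
G. D. Forney, Jr., ``Convolutional codes I: Algebraic structure'', IEEE Trans. Inform. Theory, vol. 16, 1970, pp. 720--738.

\bibitem{For75}
G. D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems'', SIAM J. Control, vol. 13, 1975, pp. 493--520.

\bibitem{FoT}
G. D. Forney, Jr. and M. D. Trott, ``The dynamics of group codes: State spaces, trellis diagrams, and canonical encoders'', IEEE Trans. Inform. Theory, vol. 39, 1993, pp. 1491--1513.

\bibitem{JoZ}
R. Johannesson and K. Sh. Zigangirov, \textit{Fundamentals of Convolutional Coding}, IEEE Press, 1999.
\end{thebibliography}
\end{document}
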